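\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dmax}{\delta_{\max}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of a Tracking Bound for\\
Time-Scale Separated Adaptive Control Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

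\begin{document}
\maketitle

\begin{abstract}
Underactuated vehicles are often steered by using a fast state as an
input to a slow one. For an adaptive allocation scheme of this kind,
Cherenson and Panagou invoke Tikhonov's theorem on three time scales to
show that the predicted tracking error stays within $O(\epsilon)$ of its
ideal value for all time. We give a short, self-contained proof of this
estimate. It applies to feasible solutions that exist for all time,
under explicit bounds on the model, the initial data, and the sensitivity
of the allocator. When the input set is bounded, the estimate can be read
off from the allocation constraint, with no boundary-layer analysis. For
arbitrary input sets, a brief local argument suffices if the optimizer is
regular and the boundary layer is uniformly stable. We also show that the
accompanying ultimate bound, proportional to the unmodeled dynamics, is
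false for a fixed adaptation gain. It holds in mean square with the
original constant, and pointwise up to a term that vanishes as the
adaptation gain grows.
\end{abstract}

\section{Introduction}

An aircraft that cannot push in every direction must rotate in order to
accelerate. Controllers for such underactuated systems commonly treat the
attitude as an additional input and rely on a fast inner loop to deliver
it. One must then bound the error caused by the lag of that loop in terms
of the ratio $\epsilon$ of the time scales.

The usual tool is Tikhonov's theorem on the infinite
interval~\cite[Theorem 11.2]{khalil}. It needs an isolated quasi-steady
state and an exponentially stable boundary layer, and its proof rests on
converse Lyapunov functions. Contraction theory gives explicit bounds for
two time scales, provided that the fast and reduced dynamics are both
contractive~\cite{cothren}. Feed-forward terms offer another route. They
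make the residual of a fast equation decay even while its root moves, as
in prediction-correction methods~\cite{fazlyab} and
sensitivity-conditioning~\cite{picallo}.

Cherenson and Panagou~\cite{cp} combined a state
predictor~\cite{hlc} with adaptive control allocation~\cite{tj} to treat
uncertain, non-affine, underactuated systems. Their main
estimate~\cite[Theorem 1]{cp} compares the predicted tracking error with
the solution of a stable linear system. Its proof, the only one we know,
constructs two nested quasi-steady states, linearizes two boundary
layers, and applies Tikhonov's theorem under an unspecified regularity
condition. A separate Lyapunov argument addresses the prediction
error~\cite[Theorem 2]{cp}.

This paper makes three contributions.
1) We prove the $O(\epsilon)$ estimate without Tikhonov's theorem, for
feasible global solutions with bounded initial data and a bound on the
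sensitivity of the allocator. The Lyapunov inequality already makes the
allocation residual $O(\epsilon)$ on average, which removes the fastest
time scale. For a bounded input set and a regular model, the allocation
constraint then removes the fast time scale too. For other input sets we
assume a regular optimizer, a uniformly stable boundary layer, and a
nearby initial state.
2) Under the same hypotheses, we bound the true tracking error in mean
square and pointwise.
3) We show by examples that the order $\epsilon$ is sharp, and that the
pointwise bounds in \cite[Theorem 2 and Corollary 1]{cp} fail for a fixed
adaptation gain.

Theorem~\ref{th:main} has the full conclusion of \cite[Theorem 1]{cp}.
Its hypotheses are not a literal copy, because those of \cite{cp} cannot
all hold as $\epsilon\to0$. Remark~\ref{rem:hyp} gives the comparison.

Several ingredients are borrowed. The Lyapunov function is that
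of~\cite{cp}, which builds on~\cite{tj}. The interpolation inequality
goes back to Landau~\cite{landau}, and the local case uses the standard
argument for slowly varying systems~\cite[Section 9.6]{khalil}.
Mean-square bounds~\cite{ioannou}, bounds that improve with the
adaptation gain~\cite{l1}, and the bursting mechanism in our
counterexample~\cite{anderson,tsakalis} are well known in adaptive
control. What we add is the use of the Lyapunov inequality and the
allocation constraint in place of the two boundary layers.

\section{Preliminaries}

Throughout, $0<\epsilon\le1$ and the initial time is $0$. The letters $C$
and $c$ denote positive constants that may change from line to line. They
do not depend on $t$ or $\epsilon$, and ``bounded'' means bounded by such
a constant. For a function $g$ on an interval $I$ starting at $0$, put
\[
 [g]_I=\sup_{t\ge0}\int_{[t,t+1]\cap I}\norm{g(s)}\,ds .
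\]
We omit $I$ when $I=[0,\infty)$. We need two elementary facts.

First, cutting $[0,t]$ into unit intervals gives
\begin{equation}\label{eq:window}
 \int_0^t e^{-c(t-s)}\norm{g(s)}\,ds\le\frac{[g]_I}{1-e^{-c}},
 \qquad t\in I .
\end{equation}
So if $M$ is a fixed Hurwitz matrix and $\dot w=Mw+g$ on $I$, variation
of constants yields
\begin{equation}\label{eq:filter}
 \sup_I\norm{w}\le C\big(\norm{w(0)}+[g]_I\big).
\end{equation}

Second, if $f\in C^d([0,T])$, $0<\ell\le\min\{1,T\}$ and $0\le i<d$, then
\begin{equation}\label{eq:landau}
 \sup\norm{f^{(i)}}\le
 C_d\big(\ell^{1-d}\sup\norm{f}+\ell\sup\norm{f^{(d)}}\big).
\end{equation}
To see this, fix $t$ and a subinterval of length $\ell$ containing $t$.
There the Taylor polynomial $p$ of $f$ at $t$, of degree $d-1$, satisfies
$\norm{p}\le\sup\norm{f}+\ell^d\sup\norm{f^{(d)}}$. Rescale the
subinterval to $[0,1]$. All norms on polynomials of degree less than $d$
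are equivalent, so
$\ell^i\norm{f^{(i)}(t)}=\ell^i\norm{p^{(i)}(t)}\le C_d\sup\norm{p}$.
This implies \eqref{eq:landau}.

\section{Problem Formulation}

The plant of \cite{cp} has a slow state $x\in\mathcal X\subset\R^{dn_x}$,
a fast state $z=(z_1,\dots,z_d)\in\mathcal Z\subset\R^{dn_z}$, and an
input $u\in\Ucal\subset\R^m$:
\[
 \dot x=A_xx+B_x\tau_x(x,z,u),\quad \dot z=A_zz+B_z\tau_z(x,z,u).
\]
Both equations are chains of $d$ integrators. Thus $\dot z_i=z_{i+1}$ for
$i<d$ and $\dot z_d=\tau_z$, and likewise for $x$. We stack them as
$\dot\chi=A_\chi\chi+B_\chi\tau$ with $\chi=(x,z)$. The control function
is
\[
 \tau=\tau_0+\phi W+\delta,\qquad\norm{\delta}\le\dmax ,
\]
where $\tau_0$ and $\phi$ are known continuous functions of $(x,z,u)$ and
$W$ is an unknown constant in a compact set $\Wcal$. Given an estimate
$\widehat W$, let
\[
 \hat\tau=\tau_0+\phi\widehat W,\quad
 \widetilde W=W-\widehat W,\quad
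 \tilde\tau=\phi\widetilde W+\delta .
\]
The reference obeys $\dot x^r=A_xx^r+B_xr(t)$.

\begin{problem}\label{prob}
For the controller of Section~\ref{sec:method}, show that $x-x^r$ is
bounded, and estimate it in terms of $\epsilon$ and $\dmax$.
\end{problem}

\section{Method}\label{sec:method}

We recall the controller of \cite{cp}, which we leave unchanged.

\subsubsection{Reduced System}
A command $\vartheta\in\Theta$ for $z_1$ is appended to the input. This
gives $\bar u=(u,\vartheta)$ in the set $\bar\Ucal=\Ucal\times\Theta$,
which is defined by linear inequalities. The reduced model evaluates
$\hat\tau_x$ at $z^c=(\vartheta,0,\dots,0)$. The model and its error are
\[
 \bar\tau_x=\hat\tau_x(x,z^c,u),\qquad
 \Delta=\hat\tau_x(x,z,u)-\bar\tau_x .
\]

\subsubsection{State Predictor}
Let $\hat\chi=(\hat x,\hat z)$,
$e_s=(e_{s_x},e_{s_z})=\chi-\hat\chi$, and $e_x=\hat x-x^r$. With
$K_s=\diag(K_{s_x},K_{s_z})$ and $A_s=A_\chi-B_\chi K_s$, the predictor
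and its error satisfy
\begin{equation}\label{eq:pred}
 \dot{\hat\chi}=A_\chi\hat\chi+B_\chi(\hat\tau+K_se_s),\quad
 \dot e_s=A_se_s+B_\chi\tilde\tau .
\end{equation}

\subsubsection{High-Level Controller}
Fix a Hurwitz polynomial $s^d+k_ds^{d-1}+\dots+k_1$ and let
$K=[k_1\ \cdots\ k_d]$. Then $A_r=A_x-B_x(K\otimes I)$ and
$\bar A_r=A_z-B_z(K\otimes I)$ are Hurwitz. In terms of the scaled state
$\zeta_i=\epsilon^{i-1}\hat z_i$, the commands are
\begin{align*}
 \pi_x&=r-K_{s_x}e_{s_x}-(K\otimes I)e_x,\\
 \pi_z&=\epsilon^{-d}\Big(k_1(\vartheta-e_{s_z,1})
        -\sum_{i=1}^dk_i\zeta_i\Big)-K_{s_z}e_{s_z}.
\end{align*}

\subsubsection{Control Allocation and Parameter Adaptation}
The allocator minimizes a cost $J(t,x,z,\bar u)$, which includes a
barrier for $\bar\Ucal$, subject to $\bar\tau_x=\pi_x$ and
$\hat\tau_z=\pi_z$. Let $\Lcal$ be the Lagrangian, with multiplier
$\lambda$. Its gradient in $(\bar u,\lambda)$ is the \emph{residual}
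$L=(\Lcal_u,\Lcal_\lambda)$, and the components of $\Lcal_\lambda$ are
\[
 \Lcal_{\lambda_x}=\pi_x-\bar\tau_x,\qquad
 \Lcal_{\lambda_z}=\pi_z-\hat\tau_z .
\]
The residual is a differentiable function of
$(t,\chi,\hat\chi,\widehat W,\bar u,\lambda)$. Put
\[
 \mathbb H=\partial_{(\bar u,\lambda)}L,\quad
 N=(\partial_\chi L)B_\chi,\quad
 \sigma=B_\chi^\top\Gamma_ee_s+N^\top L .
\]
With $\Gamma=\diag(\Gamma_u,\Gamma_\lambda)$, the update laws are
\begin{align*}
 (\dot{\bar u},\dot\lambda)&=-\mathbb H^{-1}(\Gamma L+u_{\rm ff}),\\
 \dot{\widehat W}&=\Proj(\widehat W,\Gamma_W\phi^\top\sigma),
\end{align*}
where
\begin{align*}
 u_{\rm ff}={}&\partial_tL+\partial_\chi L\,(A_\chi\chi+B_\chi\hat\tau)\\
 &+\partial_{\hat\chi}L\,\dot{\hat\chi}
  +\partial_{\widehat W}L\,\dot{\widehat W}.
\end{align*}
By the chain rule, the first law is equivalent to
\begin{equation}\label{eq:res}
 \dot L=-\Gamma L+N\tilde\tau .
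\end{equation}
We use the standard properties of the projection
operator~\cite[Chapter 11]{lw}. It is inactive while
$\widehat W\in\Wcal$, it keeps $\widehat W$ in a fixed compact set
$\Wcal'\supset\Wcal$, and for every vector $b$,
\begin{equation}\label{eq:proj}
 \widetilde W^\top\big(b-\Gamma_W^{-1}\Proj(\widehat W,\Gamma_Wb)\big)\le0 .
\end{equation}

\begin{assumption}[Gains]\label{as:gain}
The matrices $\Gamma_e,\Gamma,\Gamma_W$ are symmetric positive definite,
with $\Gamma\succeq c\epsilon^{-2}I$ and $\Gamma_W\succeq cI$. The
matrices $K_s$ and $\Gamma_e$ do not depend on $\epsilon$, and
$Q_e=-\frac12(\Gamma_eA_s+A_s^\top\Gamma_e)\succ0$.
\end{assumption}

\begin{assumption}[Solutions]\label{as:sol}
For each $\epsilon$ considered, the closed-loop solution exists on
$[0,\infty)$ with $(x,z,\bar u)\in\mathcal X\times\mathcal Z\times\bar\Ucal$
and $\widehat W(0)\in\Wcal'$. The initial values of $e_x,e_s,\zeta,L$ are
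bounded, and $\norm{N}\le C/\epsilon$ along the solution.
\end{assumption}

\section{Theoretical Arguments}

Let $v=\hat\tau_z+K_{s_z}e_{s_z}$. By \eqref{eq:pred}, we have
$\hat z_i=\hat z_1^{(i-1)}$ and $\hat z_1^{(d)}=v$. Substituting
$\hat\tau_x=\pi_x+\Delta-\Lcal_{\lambda_x}$ and
$\hat\tau_z=\pi_z-\Lcal_{\lambda_z}$ into \eqref{eq:pred}
gives\footnote{These are equations (26) and (27) of \cite{cp}, with
$\hat\tau_x$ in place of the printed $\tau_x$, and with the term
$e_{s_z,1}$ of the control law retained.}
\begin{align}
 \dot e_x&=A_re_x+B_x(\Delta-\Lcal_{\lambda_x}),\label{eq:slow}\\
 \epsilon\dot\zeta&=\bar A_r\zeta
  +B_z\big(k_1(\vartheta-e_{s_z,1})-\epsilon^d\Lcal_{\lambda_z}\big).
  \label{eq:fast}
\end{align}
The ideal tracking error is $\bar e_x(t)=e^{A_rt}e_x(0)$. Next, multiply
$\Lcal_{\lambda_z}=\pi_z-\hat\tau_z$ by $\epsilon^d$ and use
$z_1=\zeta_1+e_{s_z,1}$. This gives the key identity
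\begin{equation}\label{eq:key}
 k_1(\vartheta-z_1)=\sum_{i=2}^dk_i\epsilon^{i-1}\hat z_i
 +\epsilon^d(v+\Lcal_{\lambda_z}).
\end{equation}
Every term on the right carries a factor $\epsilon$. To show that the lag
$\vartheta-z_1$ is $O(\epsilon)$, it is therefore enough to show that
$\hat z$, $v$ and $L$ are bounded.

The main theorem needs just one of the next two assumptions. The first
describes input-constrained systems.

\begin{assumption}[Bounded inputs]\label{as:bdd}
The set $\bar\Ucal$ is bounded. For each $R$ there is $M_R$ such that
\[
 \norm{\hat\tau_z}\le M_R(1+\norm{z}),\qquad
 \norm{\Delta}\le M_R\norm{\vartheta-z_1}
\]
for all $t\ge0$ and all
$(x,z,\bar u,\widehat W)\in\mathcal X\times\mathcal Z\times\bar\Ucal\times\Wcal'$
with $\norm{x-x^r(t)}\le R$ and $\norm{z_1}\le R$.
\end{assumption}

The second allows any input set and describes the local setting of the
proof in \cite{cp}. As there, $\vartheta^*(t,e_x,\zeta)$ is the optimal
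command, with $e_s$ and $\widehat W$ regarded as functions of $t$. Let
$R_0$ be a constant with $R_0\ge1+\sup\norm{\bar e_x}$.

\begin{assumption}[Stable boundary layer]\label{as:bl}
For $t\ge0$ and $\norm{e_x}\le R_0$ there is a Lipschitz function
$\zeta^*(t,e_x)=(h(t,e_x),0,\dots,0)$ such that, on a tube
$\norm{\zeta-\zeta^*}\le\rho_0$:
\begin{enumerate}
\item[(i)] $\vartheta^*(t,e_x,\zeta^*)=h+e_{s_z,1}$, and
$\partial_\zeta\vartheta^*$ is bounded and Lipschitz in $(t,e_x,\zeta)$;
\item[(ii)] the eigenvalues of
$F=\bar A_r+k_1B_z\,\partial_\zeta\vartheta^*(t,e_x,\zeta^*)$ have real
part at most $-c$;
\item[(iii)] $\norm{\vartheta-\vartheta^*}\le C\norm{L}$ and
$\norm{\Delta}\le C\norm{\vartheta-z_1}$ whenever the solution is in the
tube.
\end{enumerate}
The radius $\rho_0$ and the Lipschitz constants do not depend on
$\epsilon$.
\end{assumption}

Both cases start from one Lyapunov inequality. Let
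$\gamma_e,\gamma_u,\gamma_\lambda$ be the least eigenvalues of
$Q_e,\Gamma_u,\Gamma_\lambda$. Let $\nu_u,\nu_\lambda$ be the suprema over
time of the norms of the two block rows of $N$. Define
\begin{align*}
 V&=e_s^\top\Gamma_ee_s+\norm{L}^2
    +\widetilde W^\top\Gamma_W^{-1}\widetilde W,\\
 E&=\gamma_e\norm{e_s}^2+\gamma_u\norm{\Lcal_u}^2
    +\gamma_\lambda\norm{\Lcal_\lambda}^2,\\
 D&=\norm{\Gamma_eB_\chi}^2/\gamma_e+\nu_u^2/\gamma_u
    +\nu_\lambda^2/\gamma_\lambda,
\end{align*}
together with
$\kappa=\min\{\gamma_e/\norm{\Gamma_e},\gamma_u,\gamma_\lambda\}$ and
$\omega=\norm{\Gamma_W^{-1}}(\diam\Wcal')^2$.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:gain} and \ref{as:sol},
\begin{equation}\label{eq:vdot}
 \dot V\le-E+D\dmax^2\le-\kappa(V-\omega)+D\dmax^2 .
\end{equation}
Moreover, $e_s$ and $L$ are bounded, $[\,\norm{L}^2]\le C\epsilon^2$, and
$[L]\le C\epsilon$.
\end{lemma}

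\begin{proof}
By \eqref{eq:pred}, \eqref{eq:res} and \eqref{eq:proj},
\[
 \tfrac12\dot V\le-E+\sigma^\top\tilde\tau
 -\widetilde W^\top\Gamma_W^{-1}\dot{\widehat W}
 \le-E+\sigma^\top\delta .
\]
Cauchy--Schwarz gives $\norm{\sigma}^2\le DE$, so
$2\sigma^\top\delta\le E+D\dmax^2$. Since $E\ge\kappa(V-\omega)$, we
obtain \eqref{eq:vdot}. The quantities $V(0)$, $D$, $\omega$ and
$1/\kappa$ are bounded, and hence so is $V$. Integrating the first
inequality of \eqref{eq:vdot} over $[t,t+1]$ now gives $[E]\le C$. As
$E\ge c\epsilon^{-2}\norm{L}^2$, we get $[\,\norm{L}^2]\le C\epsilon^2$.
Cauchy--Schwarz then gives $[L]\le C\epsilon$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:gain} and \ref{as:sol} hold. Suppose that either
\begin{enumerate}
\item[(a)] Assumption~\ref{as:bdd} holds, or
\item[(b)] Assumption~\ref{as:bl} holds and
$\norm{\zeta(0)-\zeta^*(0,e_x(0))}\le\rho$, where $\rho>0$ is a
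sufficiently small constant.
\end{enumerate}
Then there are $\epsilon^*,k>0$ such that
\[
 \norm{e_x(t)-\bar e_x(t)}\le k\epsilon
 \quad\text{for all }t\ge0,\ 0<\epsilon<\epsilon^* .
\]
\end{theorem}

\begin{proof}
The difference $w=e_x-\bar e_x$ solves \eqref{eq:slow} with the same
forcing and $w(0)=0$. Let $I$ be the largest interval starting at $0$ on
which $\norm{w}\le1$. It suffices to prove
\begin{equation}\label{eq:goal}
 [\Delta]_I\le C\epsilon .
\end{equation}
Indeed, \eqref{eq:filter} and Lemma~\ref{lem} then give
$\norm{w}\le k\epsilon$ on $I$, and continuity forces $I=[0,\infty)$ once
$k\epsilon<1$.

\emph{Case (a).} The forcing in \eqref{eq:fast} is bounded, because
$\vartheta$, $e_s$ and $L$ are. Applying \eqref{eq:filter} in the time
$t/\epsilon$ shows that $\zeta$ is bounded, and hence so are $\hat z_1$
and $z_1$. On $I$, the error $x-x^r=e_{s_x}+\bar e_x+w$ is also bounded.
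Assumption~\ref{as:bdd} therefore gives
\[
 \norm{v}\le C(1+\norm{\hat z}),\quad
 \norm{\Delta}\le C\norm{\vartheta-z_1}\quad\text{on }I .
\]
In particular $\dot w$ is bounded on $I$, so $I$ contains an interval
$[0,T_0]$ with $T_0>0$ independent of $\epsilon$.

Take $T\in I$ with $T\ge T_0$, and put $S=\max_{[0,T]}\norm{\hat z}$. For
$\ell\le\min\{1,T_0\}$, inequality \eqref{eq:landau} with $f=\hat z_1$
gives
\[
 S\le C\ell^{1-d}+C\ell(1+S).
\]
Fixing $\ell$ with $C\ell\le\frac12$ bounds $S$ independently of $T$ and
$\epsilon$. Thus $\hat z$ and $v$ are bounded on $I$. By \eqref{eq:key},
$\norm{\vartheta-z_1}\le C\epsilon$ on $I$, which proves \eqref{eq:goal}.

\emph{Case (b).} Let $y=\zeta-\zeta^*$. Let $I'$ be the largest initial
part of $I$ on which $\norm{y}\le\rho_1$, where $\rho_1\le\rho_0$ is
chosen below. By (i), $z_1=y_1+\vartheta^*(t,e_x,\zeta^*)$. So (i) and
(iii) give
\begin{equation}\label{eq:deltay}
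 \norm{\Delta}\le C(\norm{y}+\norm{L})\quad\text{on }I' .
\end{equation}
Hence $\dot e_x$ is bounded on $I'$, and so are the time derivatives of
$\zeta^*$ and $F$, which exist almost everywhere. Since
$\bar A_r\zeta^*=-k_1B_zh$, expanding $\vartheta^*$ about $\zeta^*$ turns
\eqref{eq:fast} into
\[
 \norm{\epsilon\dot y-Fy}\le C(\norm{y}^2+\norm{L}+\epsilon).
\]
Let $P$ solve $PF+F^\top P=-\mathrm{Id}$. It is a smooth function of $F$,
and $F$ ranges over a compact set of Hurwitz matrices. So $P$, $P^{-1}$
and $\dot P$ are bounded. For small $\rho_1$ and $\epsilon$, the function
$U=(y^\top Py)^{1/2}$ therefore satisfies
\begin{equation}\label{eq:U}
 \epsilon\dot U\le-cU+C(\norm{L}+\epsilon)\quad\text{a.e.\ on }I' .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:window} and Lemma~\ref{lem},
\[
 \frac1\epsilon\int_0^te^{-c(t-s)/\epsilon}\norm{L}\,ds
 \le\frac{C}{\sqrt\epsilon}\,[\,\norm{L}^2]^{1/2}\le C\sqrt\epsilon .
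\]
Thus $\norm{y}\le C(\rho+\sqrt\epsilon)<\rho_1$ on $I'$ for small $\rho$
and $\epsilon$, and so $I'=I$. Integrating \eqref{eq:U} over
$[t,t+1]\cap I$ gives
$c[U]_I\le\epsilon\sup_IU+C[L]+C\epsilon\le C\epsilon$. With
\eqref{eq:deltay}, this proves \eqref{eq:goal}.
\end{proof}

Case (a) uses neither the optimizer nor a slow manifold, and it places no
smallness condition on the initial errors.

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Tikhonov's theorem needs an optimizer that stays regular as
$\epsilon\to0$. If the optimal input and the resulting $\hat\tau_z$ stay
bounded on an open set of $\zeta$, then \eqref{eq:key} with $L=0$ gives
\[
 \vartheta^*\to\zeta_1+e_{s_z,1}+k_1^{-1}\textstyle\sum_{i\ge2}k_i\zeta_i .
\]
This limit violates the condition $\partial_{\zeta_1}\vartheta^*<1$ of
\cite[Assumption 4]{cp}. One must give up either that condition or the
boundedness of the input. Cases (a) and (b) treat these two alternatives.

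Global existence is presupposed in the statement of
\cite[Theorem 1]{cp}, and feasibility is asserted in
\cite[Section IV]{cp}. We assume both and do not prove them. With bounded
actuators they restrict the reference and the initial state. The
quantities $\nu_u,\nu_\lambda$ and the condition $Q_e\succ0$ appear in
the proof of \cite[Theorem 2]{cp}. That paper handles $L$ as a function
of the scaled state that does not depend on $\epsilon$. Our uniform
bounds on $L(0)$ and $\epsilon N$ replace this convention. The first
holds, for instance, if the allocator starts at a root of $L$.

The bound on $\Delta$ in Assumption~\ref{as:bdd} makes $\hat\tau_x$
independent of $z_2,\dots,z_d$. Tikhonov regularity forces this as well,
since
$\partial_{\zeta_i}\hat\tau_x=\epsilon^{1-i}\partial_{z_i}\hat\tau_x$
must stay bounded.

In Assumption~\ref{as:bl}, parts (i) and (iii) spell out the regularity
of the model and the nondegeneracy of the optimizer. The Hurwitz property
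in (ii) is inferred in \cite{cp} from the signs of the last row of $F$.
That test is insufficient for $d\ge3$, so we assume the property itself,
with the uniformity that Tikhonov's theorem also requires.
\end{remark}

We turn to the prediction error. Write
\[
 \rms(f)=\limsup_{T\to\infty}
 \Big(\frac1T\int_0^T\norm{f}^2dt\Big)^{1/2}.
\]

\begin{theorem}\label{th:adapt}
Under Assumptions~\ref{as:gain} and \ref{as:sol}, the signals $e_s$, $L$
and $\widetilde W$ are bounded. The values $\rms(e_s)$, $\rms(\Lcal_u)$
and $\rms(\Lcal_\lambda)$ are at most
\[
 \sqrt{D/\gamma_e}\,\dmax,\quad\sqrt{D/\gamma_u}\,\dmax,\quad
 \sqrt{D/\gamma_\lambda}\,\dmax,
\]
respectively. Furthermore,
\begin{equation}\label{eq:ult}
 \limsup_{t\to\infty}\big(e_s^\top\Gamma_ee_s+\norm{L}^2\big)
 \le\omega+D\dmax^2/\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Boundedness follows from Lemma~\ref{lem} and the projection. The first
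inequality in \eqref{eq:vdot} gives
$\frac1T\int_0^TE\,dt\le V(0)/T+D\dmax^2$. The second gives
$V(t)\le e^{-\kappa t}V(0)+\omega+D\dmax^2/\kappa$.
\end{proof}

The three radii are those claimed as pointwise ultimate bounds in the
proof of \cite[Theorem 2]{cp}. That proof shows that $V$ decreases when
$(e_s,L)$ is large. This does not keep $(e_s,L)$ small, because $V$ also
contains $\widetilde W$. Example~\ref{ex:burst} shows that the term
$\omega$ in \eqref{eq:ult} cannot be dropped. We can now answer
Problem~\ref{prob}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:main}, and for
$\epsilon<\epsilon^*$, the error $x-x^r$ is bounded and
\begin{align*}
 \rms(x-x^r)&\le\sqrt{D/\gamma_e}\,\dmax+k\epsilon,\\
 \limsup_{t\to\infty}\norm{x-x^r}
 &\le\sqrt{\norm{\Gamma_e^{-1}}(\omega+D\dmax^2/\kappa)}+k\epsilon .
\end{align*}
If the hypotheses hold with $\Gamma_W\succeq c\epsilon^{-2}I$, the last
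bound is $O(\dmax+\epsilon)$.
\end{corollary}

\begin{proof}
Write $x-x^r=e_{s_x}+\bar e_x+(e_x-\bar e_x)$, note that
$\bar e_x\to0$, and apply Theorems~\ref{th:main} and \ref{th:adapt}. If
$\Gamma_W\succeq c\epsilon^{-2}I$, then $\omega\le C\epsilon^2$.
\end{proof}

\section{Examples}

In both examples $d=1$, $k_1=1$, $K_s=\Gamma_e=I$, $\Gamma_W=1$ and
$\Gamma=\epsilon^{-2}I$. The set $\bar\Ucal$ is a box centered at the
origin, and $J$ is $\norm{\bar u}^2$ plus the logarithmic barrier of the
box. The constraints are affine in $\bar u$ and have full rank, so
$\mathbb H$ is invertible. Also $N\tilde\tau=0$, so \eqref{eq:res} holds
along any trajectory with $L\equiv0$. Direct differentiation gives
$\norm{N}\le C/\epsilon$.

\begin{example}[The order $\epsilon$ is sharp]\label{ex:sharp}
Take $\dot x=z$ and $\dot z=u$ with no uncertainty, $x^r=\sin t$, and
$\bar\Ucal=[-3,3]^2$. Start from $x=\hat x=0$, $z=\hat z=1$ and $L=0$.
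Then $e_s\equiv0$, and the constraints give $\vartheta=\cos t-e_x$ and
$u=(\vartheta-z)/\epsilon=-(e_x+\dot e_x)/\epsilon$. Hence
\[
 \epsilon\ddot e_x+\dot e_x+e_x=\epsilon\sin t,\qquad
 e_x(0)=\dot e_x(0)=0 .
\]
For $\epsilon\le\frac14$, the impulse response of the left side is
nonnegative and has integral one. So $|e_x|,|\dot e_x|\le\epsilon$, and
$|u|,|\vartheta|\le2$. The solution is thus global and feasible, and all
hypotheses of case (a) hold. Here $\bar e_x\equiv0$, while $e_x$
approaches a sinusoid of amplitude
$\epsilon/\sqrt{1+(1-\epsilon)^2}\ge\epsilon/\sqrt2$.
\end{example}

\begin{example}[Bursts that do not shrink with $\dmax$]\label{ex:burst}
Let $x=(x_a,x_b)$, $0<\eta<1$, and
\[
 \dot x_a=u_a,\quad\dot x_b=-x_b+u_b+x_aW+\eta,\quad\dot z=u_c .
\]
Take $W=0$, $\Wcal=[-5,5]$ and $\bar\Ucal=[-6,6]^4$. The unmodeled term
is the constant $\eta$, so $\dmax=\eta$. Let $x^r=(a(t),0)$, where $a$ is
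smooth, $\eta\le a\le1$ and $|\dot a|\le2$. The residual does not depend
on $x_b$, which is why $N\tilde\tau=0$.

While $|\widehat W|<5$, the closed loop has a solution with $L\equiv0$
given by
\begin{gather*}
 x_a=\hat x_a=a,\quad\hat x_b=z=\hat z=\vartheta=u_c=0,\\
 u_a=\dot a,\quad u_b=-a\widehat W,\quad
 \lambda=(\partial_{u_a}J,\partial_{u_b}J,0).
\end{gather*}
The signal $e=x_b$ is both the prediction error and the tracking error,
and
\begin{equation}\label{eq:burst}
 \dot e=-e-a\widehat W+\eta,\qquad\dot{\widehat W}=ae .
\end{equation}
When $a\equiv\eta$, this system converges to $(e,\widehat W)=(0,1)$, and
its distance from that point does not increase. Start at $(0,1)$, and
for $j=1,2,\dots$ proceed as follows. Hold $a=\eta$ until a time $t_j$ at
which the distance is at most $1/j$. Then raise $a$ to $1$, keep it
there, and lower it to $\eta$, spending one time unit on each step.

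We have $\frac{d}{dt}(e^2+\widehat W^2)=2\eta e-2e^2\le\frac12$. So
$\norm{(e,\widehat W)}<3$ on $[t_j,t_j+3]$, and the distance from $(0,1)$
stays below $4$ during the next hold. Hence $|\widehat W|<5$ for all
time, and the hypotheses of case (a) hold.

Suppose that $|e|\le b$ for all large $t$. For large $j$, we then have
$a=1$ and $\widehat W\ge1-1/j-2b$ on $[t_j+1,t_j+2]$. Integrating the
first equation of \eqref{eq:burst} over this interval gives
$-2b\le b-(1-1/j-2b)+\eta$. Letting $j\to\infty$, we conclude that
\[
 \limsup_{t\to\infty}|e(t)|\ge(1-\eta)/5\quad\text{for every }\epsilon .
\]
Since $D$ is bounded independently of $\eta$ and $\epsilon$, the
pointwise bounds of \cite[Theorem 2 and Corollary 1]{cp} fail when $\eta$
and $\epsilon$ are small. The same states and inputs solve the closed
loop if the box and its barrier are removed.
\end{example}

\section{Conclusion}

For feasible global solutions satisfying the stated bounds, the
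$O(\epsilon)$ estimate of Cherenson and Panagou does not require
Tikhonov's theorem. A single Lyapunov inequality controls the allocator.
The lag of the fast state is then controlled by the allocation constraint
when the inputs are bounded, and by a local quadratic estimate when the
boundary layer is regular and uniformly stable. Under these hypotheses
the tracking error is $O(\dmax+\epsilon)$ in mean square, and also
ultimately pointwise if the adaptation gain is of order $\epsilon^{-2}$.

A natural next step is to find checkable conditions on the reference that
guarantee feasibility and the sensitivity bound of
Assumption~\ref{as:sol}.

\begin{thebibliography}{99}

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{cothren}
L.~Cothren, F.~Bullo, and E.~Dall'Anese, ``Online feedback optimization
and singular perturbation via contraction theory,'' arXiv:2310.07966,
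2023.

\bibitem{fazlyab}
M.~Fazlyab, S.~Paternain, V.~M. Preciado, and A.~Ribeiro,
``Prediction-correction interior-point method for time-varying convex
optimization,'' arXiv:1608.07544, 2016.

\bibitem{picallo}
M.~Picallo, S.~Bolognani, and F.~D\"orfler, ``Sensitivity-conditioning:
Beyond singular perturbation for control design on multiple time
scales,'' arXiv:2101.04367, 2021.

\bibitem{cp}
D.~M. Cherenson and D.~Panagou, ``Adaptive control allocation for
underactuated time-scale separated non-affine systems,''
arXiv:2510.07507, 2025.

\bibitem{hlc}
N.~Hovakimyan, E.~Lavretsky, and C.~Cao, ``Adaptive dynamic inversion via
time-scale separation,'' \emph{IEEE Trans. Neural Networks}, vol.~19,
no.~10, 2008.

\bibitem{tj}
J.~Tj{\o}nn{\aa}s and T.~A. Johansen, ``Adaptive control allocation,''
\emph{Automatica}, vol.~44, pp. 2754--2765, 2008.

\bibitem{landau}
E.~Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare
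Funktionen,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~13,
pp. 43--49, 1913.

\bibitem{ioannou}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall,
1996.

\bibitem{l1}
N.~Hovakimyan and C.~Cao, \emph{$\mathcal L_1$ Adaptive Control Theory}.
SIAM, 2010.

\bibitem{anderson}
B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation
and bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.

\bibitem{tsakalis}
K.~S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance
limitations and some remedies,'' \emph{Kybernetika}, vol.~33, no.~1,
pp. 17--40, 1997.

\bibitem{lw}
E.~Lavretsky and K.~A. Wise, \emph{Robust and Adaptive Control: With
Aerospace Applications}, 2nd ed. Springer, 2024.

\end{thebibliography}
\end{document}
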